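\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\CQA}{\mathrm{CQA}(q,\Sigma)}
\newcommand{\Linf}{L^{\omega}_{\infty\omega}}
\newcommand{\A}{\mathcal{A}}

\title{\bf On the Fixpoint Definability of Consistent Answers to Self-Join-Free
Conjunctive Queries under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a decidable dichotomy for consistent answers to Boolean self-join-free
conjunctive queries, without built-in predicates, under arbitrary functional
dependencies. Either one greedy fixpoint algorithm computes the answer in polynomial
time, or the problem encodes bipartite matching and has no rewriting even in
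finite-variable infinitary logic (without order or counting). The same line separates
polynomial from exponential resolution proofs for the natural SAT encoding.
No complexity-theoretic assumption is used.
\end{abstract}

\section{Introduction}

A database assembled from several sources often violates the functional dependencies
(FDs) of its schema. Arenas, Bertossi and Chomicki \cite{ABC} proposed to keep such
data and to accept only the {\em consistent} answers, which hold in every maximal
consistent subset, or {\em repair}. They computed these answers by rewriting the query.
It is therefore natural to ask when a rewriting exists, possibly a recursive one.

\begin{example}\label{ex:seat}
Let both attributes of ${\it Seat}({\it Passenger},{\it Number})$ be keys, and consider
the query $\exists y\,{\it Seat}({\rm Brown},y)$. Some repair leaves Brown standing
exactly when the seats listed for Brown can be given to distinct other passengers.
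This is bipartite matching. It is tractable, but Datalog, even with negation, cannot
express it on unordered data.
\end{example}

\begin{example}\label{ex:three}
Let every two attributes of a ternary relation $R$ form a key, and let the first
attribute of each $S_i$ be a key. Our results give a fixpoint rewriting of
\[\exists x,y,z\,[R(x,y,z)\wedge S_1(x,y)\wedge S_2(y,z)\wedge S_3(z,x)],\]
although $R$ has more keys than {\it Seat} and the query has more literals.
\end{example}

Chomicki and Marcinkowski \cite{CM} gave a first-order rewriting for one-literal
queries under one FD. They showed that a second literal or a second key can make the
problem co-NP-complete. For self-join-free queries with {\em one key per relation},
Koutris and Wijsen classified all cases \cite{KW17} and rewrote the tractable ones
in Datalog \cite{KW19}. For the same class, Figueira, Padmanabha, Segoufin and
Sirangelo \cite{FPSS} showed that one greedy fixpoint algorithm solves every tractable
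case. With several keys per relation, first-order rewritability is decidable and
bipartite matching is known to appear \cite{KW20}.

Here we determine the reach of recursive rewriting for {\em all} sets of FDs and all
Boolean self-join-free conjunctive queries without built-in predicates. We identify
three finite obstructions. If none occurs, the greedy algorithm, adapted to FDs, is
correct. If one occurs, the problem contains the pigeonhole principle. Then no fixpoint
language without order or counting expresses it, and resolution, which underlies
SAT-based systems such as \cite{DK}, needs exponentially long proofs.
The second class contains both Example~\ref{ex:seat} and the co-NP-complete two-key
query of \cite{CM}. We do not settle which of its members are in PTIME.

Several ideas come from earlier work. Regions and unbalanced pairs generalize the
attacks and strong cycles of \cite{KW17}, where long cycles are also used to build
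repairs. Pigeonhole instances are used against the greedy algorithm in \cite{FPSS}.
The distinction between forks and triangles appears, for two-atom queries with a
self-join, in \cite{PSS}. Lemma~\ref{l:block} uses the path argument of
Gy\'arf\'as \cite{Gy}, in the sliding-window form of \cite{KLNS}.

\section{Basic Notions}

Fix a set $\Sigma$ of FDs and a Boolean conjunctive query $q$ in which no relation name
occurs twice. Constants and repeated variables are allowed. Two facts {\em conflict} if
together they violate $\Sigma$. A {\em repair} of a database $D$ is a maximal subset
without conflicts. A {\em match} is a valuation $\theta$ that maps each atom $F$ of $q$
to a fact $\theta(F)\in D$. We write $\CQA$ for the set of databases in which every
repair contains a match.

\begin{definition}
The {\em $k$-game} on $D$ starts from the empty set. In each round Spoiler names a fact
$u\in D$. Duplicator adds $u$ or a fact of $D$ conflicting with $u$, keeping the set
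consistent. Spoiler then discards facts of his choice, so that at most $k$ remain.
He wins if the set ever contains a match.
\end{definition}

Duplicator can answer from any repair, so a win for Spoiler implies $D\in\CQA$.
His winning positions form the least fixpoint of a first-order formula. The {\em greedy
algorithm} computes this fixpoint, as the algorithm ${\rm Cert}_k$ of \cite{FPSS} does
for primary keys.

The formula $\Phi(D)$ has one propositional variable for each fact. Its clauses say
that conflicting facts are not both chosen, that each fact is chosen or conflicts with
a chosen fact, and that no match is chosen entirely. It is unsatisfiable iff
$D\in\CQA$.

The logic $\Linf$ is infinitary logic with finitely many variables. It contains the
usual fixpoint logics and Datalog with negation \cite{Li}. We use it without built-in
order or counting.

\paragraph{Normal form.}
We allow {\em rigid} atoms, whose relations are promised to be consistent. Replace each
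occurrence of a constant $c$ by a new variable $v$, and add a rigid unary atom on $v$
with the FD $\emptyset\to v$. Replace each repetition of $x$ within an atom by a new
$v$, and add a rigid atom on $x,v$ with $x\to v$ and $v\to x$.

Filling the new relations with $\{c\}$ and with the identity preserves conflicts and
matches, and a win for Spoiler transfers back to the original database. Conversely,
take a database for the new query in which different variables have disjoint sets of
values, all distinct from the constants. Rename the values in column $v$ to $c$, or to
their partners, as the rigid relation prescribes. This first-order translation also
preserves conflicts and matches. It therefore suffices to prove both our upper and our
lower bounds for the normal form.

Let $V$ be the set of variables and $n=|V|$. We identify the attributes of an atom $F$
with its variables $U_F$. Those that occur in another atom form the set $X_F$; the
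others are {\em private} to $F$. The {\em trace} of $S\subseteq V$ is $S\cap U_F$.
Connectivity in $V$ refers to occurrence in a common atom. For facts or valuations,
$\ag(\cdot,\cdot)$ is the set of variables on which they agree.

\begin{definition}
A set $S\subseteq V$ is {\em $F$-closed} if its trace is closed under the FDs of $F$,
and {\em $F$-open} otherwise. It is {\em closed} if it is $F$-closed for every $F$.
Its least closed superset is $\cl(S)$. For a non-rigid atom $F$:
\begin{itemize}
\item a {\em level} of $F$ is a set that is $G$-closed for all $G\neq F$;
\item a {\em switch} of $F$ is an $F$-open level;
\item $N\subseteq U_F$ is {\em effective} if it is $F$-open and $X_F\not\subseteq N$;
\item $N\subseteq U_F$ {\em passes} $S$ if $N\cap S$ is $F$-open.
\end{itemize}
\end{definition}

Two $F$-facts conflict iff they agree on an $F$-open set. We constantly use the fact
that intersections of $F$-closed sets are $F$-closed. An $F$-fact $t$ {\em kills} a
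valuation $\theta$ if it conflicts with $\theta(F)$. It does so {\em effectively} if
$\ag(t,\theta)$ is effective. Otherwise $t$ can replace $\theta(F)$ without any change
to the other facts of $\theta$.

\begin{definition}
An {\em exchange} of $F$ is a tuple $(\theta,t,s,\theta')$ in which $t,s$ are
conflicting $F$-facts, $t$ kills $\theta$ but not $\theta'$, $s$ kills $\theta'$ but
not $\theta$, and $Y=\ag(\theta,\theta')$ is a level of $F$. Its {\em level} is $Y$.
Its first and second {\em sides} are $\ag(t,\theta)$ and $\ag(s,\theta')$.
The exchange is
\begin{itemize}
\item a {\em link} if its first side is effective;
\item a {\em wire} if it is a link and $Y$ is closed;
\item a {\em swap} if $t=\theta'(F)$ and $s=\theta(F)$;
\item {\em connected} if $V-Y$ is connected.
\end{itemize}
Two exchanges {\em cross} if no side of either passes the level of the other.
\end{definition}

Note that $\ag(t,\theta)\cap Y=\ag(t,\theta')\cap Y$. In particular, a wire crosses
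itself.

A {\em piece} of $F$ consists of finitely many valuations, called {\em nodes}, which
pairwise agree on levels of $F$, and of some {\em extra} $F$-facts. Its database holds
the facts of the nodes and the extra facts. We require that no extra fact belongs to a
match in this database. Two pieces are {\em glued} at a node $\theta$ if they share the
values of $\theta$ and no others. The gluing is {\em tight} if nodes other than
$\theta$ from different pieces agree on closed sets, and no extra fact of one piece
kills a node of the other except $\theta$.

\section{Definability of Consistent Query Answers}

\begin{definition}\label{d:obs}
An {\em obstruction} is one of the following.
\begin{enumerate}
\item A {\em bottleneck}: for some non-rigid $F$, a level $Y$, an effective set $N$ and
an $F$-open $P\subseteq U_F$ such that $N\cap P=N\cap Y$ and this set is $F$-closed.
\item An {\em unbalanced pair}: crossing exchanges $e,f$ and a closed set $R$
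containing the level of $e$, such that the first side of $e$ passes $R$ and that of $f$
does not. Moreover, either $e,f$ are wires of one atom, or they are connected wires or
swaps of different atoms and $V-R$ is connected.
\item A {\em tripod}: a piece of $F$ with at most $n+3$ nodes and $n+3$ extra facts,
a set $\mathcal{E}$ of pairwise crossing wires of $F$ with distinct levels, and a wire
$f\in\mathcal{E}$. The nodes are split into groups $a,b,c$, each with a node called its
{\em port}, and $b,c$ are singletons. We require the following.
\begin{enumerate}
\item Each group is killed by some consistent set of facts of the piece, but no such
set kills $a\cup b$ or $a\cup c$. No fact of the piece kills both a node of $a$ and a
node outside $a$.
\item All nodes agree on the intersection of the levels in $\mathcal{E}$.
\item Gluing the first node of $f$ to a port is tight, except that the fact of $f$
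which kills the port kills its whole group.
\end{enumerate}
\end{enumerate}
\end{definition}

Example~\ref{ex:seat} has a bottleneck, with $N$ and $P$ the two keys.
In Example~\ref{ex:three} the only closed sets are $\emptyset$ and $V$, and these are
also the only levels of $R$. Hence there is no bottleneck and no unbalanced pair.
There is no tripod either: only $R$ has wires, and an $R$-fact that kills a node has
just one value left to share with another node.

\begin{theorem}\label{t:main}
Let $q$ be a Boolean self-join-free conjunctive query without built-in predicates, and
let $\Sigma$ be any set of FDs. It is decidable whether there is an obstruction.
\begin{enumerate}
\item If there is none, then for some computable $k$ Spoiler wins the $k$-game on every
$D\in\CQA$. Hence $\CQA$ is definable by one least fixpoint and is in PTIME, and
$\Phi(D)$ has a polynomial-size resolution refutation whenever it is unsatisfiable.
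\item If there is one, then $\CQA$ is not definable in $\Linf$, and bipartite matching
reduces in logarithmic space to its complement. Moreover, there are databases
$D\in\CQA$ of size $O(m^2)$ for which every resolution refutation of $\Phi(D)$ has size
$\exp(\Omega(m/\log^2m))$.
\end{enumerate}
\end{theorem}

Decidability is immediate, since obstructions have bounded size.
Sections~\ref{s:choose} and~\ref{s:build} prove part~1, and the remaining sections prove
part~2. Both parts use the next lemma.

\begin{lemma}\label{l:basic}
Suppose there is no bottleneck, and fix a non-rigid atom $F$.
\begin{enumerate}
\item[(a)] An effective set passes every switch. If it passes two levels, it passes
their intersection.
\item[(b)] If $u$ kills $\alpha$ and $\ag(\alpha,\beta)$ is a level, then every
effective subset of $\ag(u,\beta)$ passes this level.
\item[(c)] A wire $(\theta,t,s,\theta')$ is a piece with extra facts $t,s$. Hence both
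its sides are effective, and its reverse is a wire.
\item[(d)] Let a link have level $Y$ and a first side $N$ that passes $R$. Suppose that
$R$ is a switch, or that $R$ is $F$-closed and $Y\cap R$ is a level. Then there is a
link with level $Y\cap R$ and first side $N\cap R$. If $Y\cap R$ is closed, only the
first valuation changes. We call this {\em restricting} the link to $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis says that an effective $N$ passes a level $Y$ whenever $N\cap Y=N\cap P$
for some $F$-open $P\subseteq U_F$. For the first claim of (a), let $P$ be the trace of
the switch. For the second, apply the hypothesis to $N\cap Y$, the level $Y\cap Y'$ and
$P=N\cap Y'$. For (b), take $P=\ag(u,\alpha)$.

(c) Suppose $s=\theta''(F)$ for a match $\theta''$. The other relations are consistent,
so $\ag(\theta'',\theta')$ is a switch and $\ag(\theta'',\theta)$ is a level. The first
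side passes the former by (a), and the latter by taking $P=\ag(t,s)$. It therefore
passes their intersection. So the set on which $t,s,\theta,\theta'$ all agree is
$F$-open. But this set equals $\ag(t,\theta')\cap\ag(s,\theta)\cap Y$, which is
$F$-closed. Thus $s$ is in no match. In particular the second side is effective, and
the same argument applies to $t$.

(d) Let $\hat\theta$ agree with $\theta$ on $R$ and have new values elsewhere.
If $Y\cap R$ is $F$-open, take $(\hat\theta,t,\hat\theta(F),\theta')$. Otherwise take
$(\hat\theta,t,s,\theta')$. We must check that $M=\ag(s,\theta)\cap R$ is $F$-closed,
which is clear unless $R$ is a switch. In that case $N$ does not pass $Y\cap R$, since
$N\cap Y\cap R=\ag(t,\theta')\cap Y\cap R$. By (a), $Y$ is not a switch, so the link is
a wire. If $M$ were $F$-open, it would be effective by (c) and would pass $Y$ by (b).
But $M\cap Y=\ag(s,\theta)\cap(Y\cap R)$ is $F$-closed.
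\end{proof}

\subsection{Positive results: choosing the variables}\label{s:choose}

Assume there is no obstruction. We argue by induction, fixing the values of a growing
set $Z\subseteq V$. In this section and the next, all links and switches are understood
to have levels containing $Z$, unless stated otherwise. A set $S$ {\em generates} $Q$
if $\cl(Z\cup S)=Q$.

For each atom $F$ that has a link, fix a minimal closed set $Q_F\supseteq Z$ that is
passed by the first side of some link of $F$. Let $K_F$ be the intersection of
$Q_F\cap U_F$ with all switches of $F$.

\begin{lemma}\label{l:atom}
\begin{enumerate}
\item[(a)] $Q_F\cap U_F\not\subseteq Z$, and $K_F$ generates $Q_F$. Hence a level $Y$
with $Z\subseteq Y\subseteq Q_F$ that does not generate $Q_F$ is closed.
\item[(b)] If the level of a link of $F$ does not contain $Q_F$, then its first side
passes $Q_F$.
\end{enumerate}
\end{lemma}

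\begin{proof}
Write $Q=Q_F$. Restriction to $Q$ gives a link $e=(\theta,t,s,\theta')$ whose level and
first side lie in $Q$. If $Q\cap U_F\subseteq Z$, this side would be the $F$-closed set
$\ag(t,\theta')\cap Q$, which is impossible. Restricting $e$ to all switches in turn
gives a first side inside $K_F$. It passes $\cl(Z\cup K_F)$, so (a) follows from the
minimality of $Q$.

For (b), let $f$ be a link with level $Y\not\supseteq Q$ and first side $N$. Suppose
first that $Y$ is a switch. Then $Y\cap Q$ generates $Q$ and differs from it, so it is
a switch, and $N$ passes it. Now $N\cap Y$ is the intersection of $N$ with an
$F$-closed set, namely the agreement of the first fact of $f$ with its second
valuation. Hence $N\cap Q$ is $F$-open.

Suppose next that $f$ is a wire. We may assume that $e$ is a wire too. Otherwise,
replace $e$ by the restriction of $f$ to the level of $e$, which is a wire by (a).
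The level of $e$ is then a closed proper subset of $Q$, so by minimality no side of a
wire passes it. The second side of $e$ passes $Q$, or else $e$, its reverse and $Q$
would form an unbalanced pair. By Lemma~\ref{l:basic}(a) and minimality, neither side
of $e$ passes $Y$. So $e$ and $f$ cross. Since $e,f,Q$ is not an unbalanced pair, $N$
passes $Q$.
\end{proof}

The {\em region} of an exchange of $F$ with level $Y$ is the component of $V-Y$ that
contains $U_F-Y$.

\begin{lemma}\label{l:class}
Suppose some atom has a link. There is a closed set $Q$ for which
$\A=\{F:Q_F=Q\}$ is nonempty and $W=\bigcup_{F\in\A}(Q\cap U_F)$ has the following
property. Every link whose region meets $W$ belongs to an atom of $\A$, and its first
side passes $Q$.
\end{lemma}

\begin{proof}
Take any link of an atom $F$. By Lemma~\ref{l:atom}(b) and restriction, there is a link
whose level is contained in the given one, and whose level and first side lie in $Q_F$.
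If it is a wire, restrict its second side to $Q_F$ as well. Otherwise replace it by the
swap with the same level. Finally, make the two valuations agree outside the region
$\Delta$. Call the resulting connected exchange {\em basic}. Its region contains the
region of the given link, and it has two properties.
\begin{enumerate}
\item[(i)] Every atom that meets $\Delta$ lies within $\Delta\cup Q_F$. Hence
$\Delta\cup Q_F$ is closed.
\item[(ii)] If a side $N$ passes an $F$-closed set $S$, then $N\cap S$ generates $Q_F$.
\end{enumerate}
For (ii), let $R=\cl(Z\cup(N\cap S))\subseteq Q_F$. Since $N\cap R\cap S=N\cap S$, the
side passes $R$. So $R=Q_F$, by minimality for a wire and by Lemma~\ref{l:atom}(a) for
a swap.

Choose a basic exchange $e$ with maximal region $\Delta_e$. Let $E$ be its atom, $Y_e$
its level, and $Q=Q_E$. Consider a link of an atom $G$ whose region meets $W$.
If $Q_G=Q$, apply Lemma~\ref{l:atom}(b). Otherwise take a basic exchange $g$ of $G$,
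with level $Y_g$, whose region $\Delta_g$ meets $W$. We derive a contradiction.

First, $Y_g\cap Q$ does not generate $Q$. Indeed, by (i) the closed set
$\Delta_g\cup Q_G$ contains an atom of $\A$, and therefore contains $Q$.
If $Y_g\cap Q$ generated $Q$, we would get $Q\subsetneq Q_G$. Then $Y_g\cap Q$ would be
closed by Lemma~\ref{l:atom}(a), hence equal to $Q$, although $\Delta_g$ meets $Q$.
By (ii), no side of $e$ passes $Y_g$. In particular $\Delta_g$ meets $U_E$, and
$Y_e\cap Y_g$ is a level of $G$.

The sides of $g$ are effective, since $\Delta_g$ meets another atom. Suppose one of them
passes $Y_e$. Restricting it to $Y_e$ gives a link with region $\Delta_e\cup\Delta_g$.
By maximality $Y_e\subseteq Y_g$. But no side of an exchange of $G$ passes a $G$-closed
subset of its level. So $e$ and $g$ cross.

Their roles are now symmetric, so assume $Q_G\not\subseteq Q_E$. Let $V-R$ be the
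component of $V-Q_E$ that contains $U_G-Q_E$. Then $R$ is closed, and it contains $Y_e$
by (i). The sides of $e$ lie in $R$, while those of $g$ do not pass $R$, by (ii).
This is an unbalanced pair.
\end{proof}

\subsection{Positive results: building a repair}\label{s:build}

Let $z$ assign values to $Z$. A {\em demand} is a match that extends $z$.
A {\em solution} is a repair that contains no demand. In the game on $(D,z)$, Spoiler
must produce a demand.

Call $(D,z)$ {\em admissible} if the following holds for every $F$-fact $t\in D$ and
every switch $Y$ of $F$, not assumed to contain $Z$. If $Y$ contains all variables of
$Z$ that are not private to $F$, and $Y\cap Z\cap U_F=\ag(t,z)$, then $Y\supseteq Z$.
We mostly use the following consequence.
\begin{quote}
$(\dagger)$ If $t\in D$ kills a valuation $\alpha$ extending $z$, but not effectively,
then $\ag(t,\alpha)\cup(V-U_F)$ is a switch containing $Z$.
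\end{quote}
By $(\dagger)$, a solution kills every demand effectively. Otherwise we could replace
each missing fact of the demand by its killer, and find a demand inside the solution.

\begin{theorem}\label{t:pos}
For every $Z$ there is a computable $k$ such that Spoiler wins the $k$-game on every
admissible $(D,z)$ that has no solution.
\end{theorem}

The proof is by induction on $|V-Z|$ and takes the rest of this section.

Let a repair $I$ contain a demand $\theta$, and let the $F$-fact $t$ kill $\theta$
effectively. To {\em insert} $t$, add it to $I$, delete the facts conflicting with it,
and extend the result to a repair $I'$. Only the relation of $F$ changes. If a demand
$\theta'$ lies in $I'$ but not in $I$, then it was killed by a deleted fact $s$, and
$(\theta,t,s,\theta')$ is a link.

Suppose first that there are no links. Then insertions create no demands, so a solution
exists unless some demand has no effective killer in $D$. In that case Spoiler names
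the facts of this demand and wins by $(\dagger)$. This covers $Z=V$.

Otherwise take $Q,\A,W$ from Lemma~\ref{l:class}. By Lemma~\ref{l:atom}(a),
$W\not\subseteq Z$. Call a closed set $R$ {\em small} if $Z\subseteq R\subsetneq Q$.
Let $w$ be the restriction of a demand to $W$. A fact $t$ of an atom $F\in\A$
{\em hits} $w$ if $\ag(t,w)$ is $F$-open and passes no small set. Let $D_w$ be $D$
without the facts that hit $w$. Call $w$ {\em strong} if $(D_w,z\cup w)$ has no
solution. If $w$ is strong and $F\in\A$, then every $F$-fact with $F$-open agreement
with $w$ hits $w$, because such a fact kills all demands extending $w$.

\begin{lemma}\label{l:strong}
Each $(D_w,z\cup w)$ is admissible. If some consistent subset of $D$ hits every strong
$w$, then $(D,z)$ has a solution.
\end{lemma}

\begin{proof}
Let $t\in D_w$ and $Y$ be as in the definition of admissibility for $Z\cup W$.
Then $Y\supseteq Z$, since $(D,z)$ is admissible. If $F\notin\A$, no variable of $W$ is
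private to $F$, and we are done. If $F\in\A$, then $\ag(t,w)$ is the trace of
$Y\cap Q$, which passes no small set by Lemma~\ref{l:atom}(a). As $t$ does not hit $w$,
the set $Y\cap Q$ is closed. It contains $K_F$, so it equals $Q$.

For the second claim, consider the repairs in which no demand has a strong $W$-value.
Choose one, $I$, whose set of $W$-values of demands is minimal. Suppose this set
contains $w$, and let $I^*$ be a solution of $(D_w,z\cup w)$. Subject to the above,
let $|I\cap I^*|$ be largest. Take a demand $\theta$ in $I$ that extends $w$, and insert
an effective killer $t\in I^*$ of $\theta$.

Each new demand $\theta'$ gives a link. Since $t$ does not hit $w$,
Lemma~\ref{l:class} and the minimality of $Q$ show that the region of this link misses
$W$. The valuation equal to $\theta$ on the region and to $\theta'$ elsewhere is a
demand in $I$ with the same $W$-value as $\theta'$. So no new $W$-value appears, while
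$|I\cap I^*|$ grows. This is a contradiction.
\end{proof}

Fix a repair of the relations outside $\A$. For each strong $w$, extend it to a repair
of $D_w$, and choose in it a demand $\theta_w$ extending $w$. From now on we identify
$w$ with a valuation that equals $\theta_w$ on $Q$ and has new values elsewhere.
We call this valuation a {\em unit}. All facts considered below belong to atoms of
$\A$. A fact of $D$ kills a unit iff it hits it. An $F$-fact of $D$ is an {\em own fact}
of $w$ if it agrees with $w$ on $Q\cap U_F$, as $\theta_w(F)$ does.

Two units agree on a set that is $G$-closed for all $G\notin\A$. Distinct units $v,w$
are {\em adjacent} if some $\theta_v(F)$ hits $w$. In that case $\ag(v,w)$ generates
$Q$; otherwise it is small. Let $\Gamma[w]$ consist of $w$ and its neighbours.
A {\em block} is a connected component of this graph.

\begin{lemma}\label{l:local}
Let the $F$-fact $t$ hit the unit $w$ and conflict with $o\in D$.
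\begin{enumerate}
\item[(a)] If $o$ is an own fact of $v$, then $v\in\Gamma[w]$. In particular, $t$ hits
only units of $\Gamma[w]$.
\item[(b)] If $t,o$ are own facts of $v',v$, respectively, then $v\in\Gamma[v']$.
\item[(c)] If $\ag(o,v)$ is the trace of a switch, then $v\in\Gamma[w]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\ag(t,w)$ and $P=\ag(t,o)$. If (a) or (b) fails, then $N\cap P=N\cap Y$ for a
small set $Y$, namely $\ag(w,v)$ or $\ag(v',v)$. So $N\cap P$ is $F$-closed. There is
no bottleneck, so $N$ is not effective. By $(\dagger)$, $N$ is the trace of a switch.
As $P$ does not pass this switch, $P$ is not effective either. It contains $Z\cap U_F$,
so it too is the trace of a switch. Then $K_F\subseteq N\cap P\subseteq Y$, which is
impossible.

If (c) fails, then $Y=\ag(w,v)$ is small, and $t$ does not hit $v$ by (a). Suppose $P$
is effective. By Lemma~\ref{l:basic}(a), so is
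$M=P\cap\ag(o,v)=\ag(t,v)\cap\ag(o,v)$. By Lemma~\ref{l:basic}(b), $M$ passes $Y$.
But $\ag(t,v)$ and $\ag(o,v)\cap Y$ are $F$-closed.

So $P$ is not effective, and it contains $K_F$ by $(\dagger)$. Then $t$ agrees with $v$
on $K_F$, whence $N\cap K_F\subseteq Y$. In particular $K_F\not\subseteq N$, so $N$ is
effective. It passes the intersection $Y_F$ of $Q$ with all switches. But
$N\cap Y_F=(N\cap Y)\cap(Y_F\cap Y)$ is $F$-closed, by Lemma~\ref{l:atom}(a).
\end{proof}

Let $w$ lie in a block $B$. List $B$ in order of distance from $w$. For each $v$ in
turn, accept every fact $\theta_v(F)$ that conflicts with no fact accepted earlier.
We call this the {\em greedy pass}. Let $v(u)$ be the first neighbour of $u\neq w$ in
the list. Every fact $\theta_{v(u)}(F)$ that hits $u$ is accepted, because otherwise
Lemma~\ref{l:local}(a) would give an earlier neighbour. Extend the accepted facts to a
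maximal consistent set $I_w$ of own facts of units of $B$.

If no $G$-fact of $I_w$ hits $u\in B$, then $I_w$ contains an own $G$-fact of $u$.
To see this, extend its $G$-facts to a repair of $D_u$, and use the strength of $u$ and
the maximality of $I_w$. Consequently, for $F\in\A$, the units of $B$ that $I_w$ hits
in no atom other than $F$ pairwise agree on levels of $F$. Those that lie in
$\Gamma[w]$ form the {\em cell} of $(w,F)$. The cell contains $w$. Its units agree with
$w$ on $K_F$, so any two of them agree on a switch. An {\em option} of $B$ is a minimal
consistent set of $F$-facts of $D$ that hits every unit of such a cell.

\begin{lemma}\label{l:option}
\begin{enumerate}
\item[(a)] Let $w_1,\dots,w_r$ lie in the cell of $(w,F)$. Suppose the $F$-fact $t_i$
hits $w_i$ and no later $w_j$, and that no $t_i$ is an own fact of a unit of the cell.
Then $r\le n+1$. In particular, an option has at most $n+1$ facts.
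\item[(b)] Every option of $B$ extends, by own facts of units of $B$, to a consistent
set that hits all of $B$.
\item[(c)] For an option $J$ of $B$, at most one block other than $B$ contains a unit
hit by a fact conflicting with $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note the following. Let $t$ hit $\alpha$ but not $\beta$, both in the cell.
Suppose $t=\theta(F)$ for a valuation $\theta$ that agrees with each of $\alpha,\beta$
on a level containing the variables of $Z$ not private to $F$. By admissibility,
$\ag(\theta,\alpha)\supseteq Z\cup K_F$. So the closed set $\ag(\theta,\beta)$ contains
$Q$, and $t$ is an own fact of $\beta$.

(a) By this remark, $\ag(t_i,w_i)$ is effective for $i<r$. Let $Y_i$ be the set on which
$w_i,\dots,w_r$ agree. By Lemma~\ref{l:basic}(a), the set $\ag(t_i,w_i)\cap Y_i$ is
$F$-open. All later units agree with $t_i$ on its closure under the FDs of $F$, and this
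closure is not contained in $Y_i$. Hence $Y_i\subsetneq Y_{i+1}$. For an option $J$,
choose for each $t\in J$ a unit $w_t$ of the cell that no other member hits. No member
is an own fact of a unit of the cell, because $J$ is consistent.

(b) Add the facts of $I_w$ in the atoms other than $F$. A unit $u$ that is still not hit
lies outside $\Gamma[w]$ and agrees with $v(u)$ on a switch of $F$. Add
$\theta_{v(u)}(F)\in I_w$ for each such $u$. If this fact conflicted with the option,
then $u$ would be adjacent to a unit of the cell, by Lemma~\ref{l:local}(c). They would
agree on a switch, so $u$ would agree with $w$ on $K_F$. This contradicts
$u\notin\Gamma[w]$.

(c) Suppose that, for $i=1,2$, a fact $s_i$ conflicts with $t_i\in J$ and hits $u_i$,
where $u_1,u_2$ lie in two further blocks. We build a tripod with groups
$a=\{w_t:t\in J\}$, $b=\{u_1\}$, $c=\{u_2\}$ and extra facts $J\cup\{s_1,s_2\}$.

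An extra fact in a match would, by admissibility, agree with a node that it hits on the
trace of a switch. Lemma~\ref{l:local}(c) excludes this for $s_1,s_2,t_1$.
If $|J|\ge2$, the initial remark excludes it for all of $J$. So we have a piece.

By Lemma~\ref{l:local}(a), no fact kills nodes of two groups, and only $s_i$ kills
$u_i$. A consistent set that kills all of $a$ contains no $F$-fact of a node of $a$, so
it contains $J$. This proves condition 3(a) of Definition~\ref{d:obs}.

Let $\mathcal{E}$ contain one wire of $F$ for each small set that is the level of a
wire. No side of a wire passes a small set, so these wires cross. The tuples
$(w_{t_i},t_i,s_i,u_i)$ are wires with small levels. Restricting one of them to a
switch gives another such wire, by Lemma~\ref{l:atom}(a). This proves 3(b).

Finally, glue any $f\in\mathcal{E}$ to a port. Nodes of different groups agree on small
sets, and a switch meets a small set in a small set. Neither the sides of $f$ nor the
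agreements of our extra facts with the port pass a small set. Two nodes of $a$ agree on
a switch, so the first fact of $f$ kills the whole group, and by
Lemma~\ref{l:basic}(d) the second kills none of it. This proves 3(c). We have found a
tripod, which is a contradiction.
\end{proof}

Call a position {\em good} if Spoiler cannot force a win from it. Subsets of good
positions are good. Let $k'$ be the bound given by induction for $Z\cup W$. The
positions in the next proof have size bounded by a computable function of $q$. We let
$k$ exceed this bound by $k'+1$.

\begin{lemma}\label{l:block}
Let $\sigma$ be a good position with at most $n+1$ facts, and let $B$ be a block.
Either $\sigma\cup J$ is good for some option $J$ of $B$, or a consistent set of own
facts of units of $B$ hits all of $B$.
\end{lemma}

\begin{proof}
Assume there is no such option. We work with good positions that contain $\sigma$.
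To {\em obtain} a fact means to add it so that the position stays good.

{\em Step 1: single units.} For any unit $w$ we can obtain a fact that hits $w$.
Spoiler keeps the current position and plays his winning strategy for $D_w$, so
Duplicator must eventually answer outside $D_w$. For any $F\in\A$, we can also obtain
an $F$-fact that hits $w$ or is an own fact of $w$. Here Spoiler puts only the questions
about $F$ to Duplicator, and answers the others himself from a repair of $D_w$.

{\em Step 2: cells.} For $w\in B$ and $F\in\A$, we can obtain an own $F$-fact $o$ of
some unit in the cell of $(w,F)$. Repeatedly apply the second part of Step~1 to a unit
of the cell that is not yet hit in this process. If no such own fact appears, then by
Lemma~\ref{l:option}(a) we collect an option within $n+1$ steps, contrary to our
assumption.

Call $w$ the {\em anchor} of $o$. By Lemma~\ref{l:local}(a,c), a fact conflicting with
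$o$ hits only units of $\Gamma[w]$. If we do this for all $F\in\A$, one of the facts
obtained hits $w$. Otherwise all would be own facts of $w$, and no fact hitting $w$
could be obtained.

{\em Step 3: neighbourhoods.} For $T\subseteq\Gamma[v]$, we can obtain at most
$2^n(n+1)$ own facts that together hit $T$. Each has its anchor in $T$ and hits a unit
of $T$.

Treat separately the units that have the same agreement with $v$. If only one of them
remains to be hit, use Step~2. Otherwise the set $S$ on which the remaining ones agree
generates $Q$ and differs from $Q$. So $S$ is $F$-open for some $F\in\A$. Obtain $o$ by
Step~2, with a remaining unit $w$ as anchor.

The set $M=S\cap\ag(o,w)$ is $F$-open. This is clear if $o$ is an own fact of $w$.
If not, $\ag(o,w)$ is the trace of a switch $Y\subsetneq Q$. When $S\cap U_F$ is
effective, Lemma~\ref{l:basic}(a) applies. When it is not, $M$ is the trace of the
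intersection of $Y$ with another switch. That intersection generates $Q$ and differs
from it, so it is $F$-open.

The remaining units that $o$ does not hit agree with $o$ on the closure of $M$ under
the FDs of $F$. If there are any, their common agreement is strictly larger than $S$.
So $n+1$ rounds suffice.

{\em Step 4: a long cycle.} Put $\ell=2^{n+1}$. Neighbours of a unit that have the same
agreement with it are pairwise adjacent. So a unit has at most $\ell$ neighbours on an
induced path, or on an induced cycle of length at least four.

Suppose $B$ has an induced cycle $v_1,\dots,v_m$ with $m>\ell$. Select each
$\theta_{v_i}(F)$ that hits some unit and does not conflict with
$\theta_{v_{i-1}}(F)$, reading indices modulo $m$. The selection is consistent by
Lemma~\ref{l:local}(b). If a neighbour $u$ of $v_i$ is not hit, then
$v_{i-1}\in\Gamma[u]$ by Lemma~\ref{l:local}(a). For $u=v_{i+1}$ this gives a chord.
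For $u$ off the cycle it gives, by iteration, $m$ neighbours. So every unit on or next
to the cycle is hit. The greedy pass, continued in order of distance from the cycle,
hits the rest of $B$.

{\em Step 5: no long cycle.} Now suppose there is no such cycle. Put $B_0=B$ and choose
any $v_1\in B$. At stage $i$, hit $B_{i-1}\cap\Gamma[v_i]$ by Step~3. Then branch on
the components $B_i$ of $B_{i-1}-\Gamma[v_i]$. For each, choose
$v_{i+1}\in B_{i-1}\cap\Gamma[v_i]$ with a neighbour in $B_i$, and continue. Along a
branch, the position retains $\sigma$ and the facts of the previous $\ell^2$ stages.
Each path $v_1,v_2,\dots$ is induced, and every unit is eventually hit. It remains to
show that no two of the facts obtained conflict.

If two facts come from stages on diverging branches, then the anchor of one and a unit
hit by the other lie in different components. By Step~2 they do not conflict.

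Next let $x$ be an anchor at stage $j$ with a neighbour in $B_i$, where $i\ge j$.
Then $x$ has a neighbour among the last $\ell$ of $v_1,\dots,v_i$. Otherwise, follow
the path from the last neighbour of $x$ to $v_{i+1}$, and return to $x$ by a shortest
path with interior in $B_i$. This would be an induced cycle longer than $\ell$.
The same argument applies at every stage between $j$ and $i$. Since $x$ has at most
$\ell$ neighbours on the path, $i-j<\ell^2$. So a fact is retained for as long as a new
fact could conflict with it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pos}]
Suppose the empty position is good. Set aside the blocks that can be hit by consistent
sets of own facts. For the others we choose options by Lemma~\ref{l:block}.

Start with any untreated block and a good option $J$ of it. If the block that
Lemma~\ref{l:option}(c) associates with $J$ is untreated, choose for it an option $J'$
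with $J\cup J'$ good, and continue from $J'$. Otherwise start again with another block.
A chosen option can conflict with a later one only if that one is chosen immediately
after it, and then their union is good. So the chosen options are pairwise compatible.

Complete them by Lemma~\ref{l:option}(b), and add the sets for the blocks set aside.
Discard the facts that hit no unit. By Lemma~\ref{l:local}(a), own facts cause no
conflicts between blocks. We obtain a consistent set that hits every unit, and
Lemma~\ref{l:strong} gives a solution.
\end{proof}

Taking $Z=\emptyset$ proves the claim about the game in Theorem~\ref{t:main}(1).
For resolution, we derive the negation of each winning position, or a subclause of it,
in the order in which the fixpoint finds them. Each derivation resolves the maximality
clause of Spoiler's question against conflict clauses and earlier clauses. There are
polynomially many positions.

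\subsection{One bottleneck}

In a bipartite graph $H$ without isolated vertices, call the left vertices
{\em pigeons} and the right vertices {\em holes}.

\begin{lemma}\label{l:match}
Given an obstruction, one can compute from $H$, in logarithmic space, a database $D_H$
such that $D_H\notin\CQA$ iff $H$ has a matching that covers all pigeons. For
$H=K_{m,h}$ with $m\ge3$, the database has size $O(mh)$ and is the union of $h$ copies
of one database, which are disjoint apart from a common set of values.
\end{lemma}

\begin{proof}[Proof for a bottleneck]
Give each pigeon $i$ a valuation $\theta_i$, so that any two agree exactly on $Y$, and
include their facts. For each edge $ij$ add an $F$-fact $t_{ij}$. It agrees with
$\theta_i$ on $N$, has new values depending only on $j$ on $P-N$, and has values of its
own elsewhere.

The relations other than that of $F$ are consistent. No $t_{ij}$ is in a match, because
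$N$ is effective. So a repair has no match iff each $\theta_i(F)$ is excluded by some
$t_{ij}$. For $i\neq i'$, the facts $t_{ij}$ and $t_{i'j'}$ agree on $P$ if $j=j'$, and
on $N\cap Y$ otherwise. Hence they conflict iff $j=j'$.
\end{proof}

\subsection{One unbalanced pair or one tripod}

\begin{proof}[Proof of Lemma~\ref{l:match} in the remaining cases]
We may assume there is no bottleneck, so Lemma~\ref{l:basic} applies. A swap is a piece
without extra facts.

{\em Building blocks.} For a tripod, the {\em core} is its piece, and we put $e=f$.
For an unbalanced pair, the core is $e=(\theta_1,t,s,\theta')$ with a third node
$\theta_2$, equal to $\theta_1$ on $R$ and new elsewhere. It is a piece, as folding
$\theta_2$ onto $\theta_1$ shows. With $a=\{\theta'\}$, $b=\{\theta_1\}$ and
$c=\{\theta_2\}$, it satisfies condition 3(a).

A {\em cable} is a long path of exchanges glued end to end. It alternates $f$ and $e$
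for a pair, and runs repeatedly through $\mathcal{E}$ for a tripod. Each of its ends is
the first node of a copy of $f$. A {\em star} consists of copies of $e$ glued at their
first node, and its ports are the other nodes. If $e$ is a swap, we regard the whole
star as one piece.

We form a network by gluing the ends of cables to the ports of cores and stars. Let $C$
be the intersection of the levels in a cable. All nodes receive the same values on $C$.
Other values are shared only through gluing. Each variable outside $C$ changes in each
period of a cable, so its values are shared only over a bounded distance. We make the
cables long enough that all balls of the bounded radii used below are trees of pieces.
Agreement sets can then be computed by intersecting along shortest paths.
In particular, rigid relations are consistent.

All gluings are tight, with the exception allowed by 3(c). For two exchanges, crossing
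says that their levels meet in a closed set and that no side passes the other level.
The remaining agreements are intersections of $F$-closed sets. The same check applies
to stars. It also applies to $\theta_2$, because $R$ is closed, contains the level of
$e$, and is not passed by the first side of $f$.

{\em Kills are local.} Let $\alpha_1,\dots,\alpha_r$ be the successive nodes on a
shortest path. For $r\ge3$ we have
$\ag(\alpha_1,\alpha_r)=\bigcap_i\ag(\alpha_i,\alpha_{i+2})$, which is closed. If the
path leaves the piece of an extra fact $u$ at $\alpha_1$, then $\ag(u,\alpha_r)$ is the
intersection of this set with $\ag(u,\alpha_2)$. So a node is killed only within a piece
that contains it, apart from the exception in 3(c).

{\em Matches are accounted for.} A ball around a piece maps homomorphically onto that
piece: send the values in each branch to those of the node where the branch is attached.
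Consider a match that uses an extra $F$-fact. Its facts that meet the component of $V-C$
containing $U_F-C$ lie in such a ball, and its other facts can be taken from any node.
So the extra fact would lie in a match of its own piece, which is impossible. If all
pieces belong to one atom $F$, every match therefore has the $F$-fact of a node, and it
suffices to kill the nodes.

If $e$ and $f$ belong to different atoms, we show that every match $\theta$ is a node.
Here $V-C$ is connected, so $\theta$ lies in a tree of nodes. The edges of this tree are
the exchanges and the pairs $\theta_1\theta_2$. The ends of an edge differ on a connected
set $\Delta$. Hence all facts of $\theta$ that meet $\Delta$ come from one side of the
edge. Orient the edge toward that side. For any two edges at a node, some atom meets
both difference sets, so they cannot both point away. Thus all edges point toward one
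node $\alpha$. No edge on the way to $\alpha$ changes a fact of $\theta$, so
$\theta=\alpha$.

{\em The network.} Say that a cable {\em serves} a port if its end exchange kills it.
An exchange kills at most one of its nodes. So a cable whose inner nodes are all killed
serves at most one end, and it can serve either. All nodes of a star can be killed iff
some port is served.

Call a subnetwork with three ports a {\em triangle} if its nodes can all be killed
exactly when at least two ports are served. If the core cannot kill $b\cup c$, it is a
triangle. Otherwise it is a {\em fork}: it needs $a$, or both $b$ and $c$, to be served.
Three forks joined in a cycle through their ports $b,c$ form a triangle.

Join $d-2$ triangles in a path by $d-3$ cables. Of the $d$ remaining ports at most one
can be unserved, and it can be any of them. Use this subnetwork for each hole of degree
$d$, repeating edges if $d<3$. Use a star for each pigeon and a cable for each edge.
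In a repair without matches, each pigeon is served and each hole serves at most one
pigeon. This gives a matching.

Conversely, given a matching, select facts piece by piece as just described. Omit the
end fact of a cable whenever its port is killed already, and omit facts that kill
nothing. Then no common node is killed from two pieces. Of two pieces of the same atom
with a common node, one is a wire. So a selected fact kills no node outside its piece,
except as in 3(c).

Let $u,u'$ be selected in different pieces of one atom $F$. Let $\theta,\theta'$ be the
first and last nodes on a shortest path between these pieces. Then
$\ag(u,u')=\ag(u,\theta')\cap\ag(u',\theta)$. This set is $F$-closed unless
$\theta=\theta'$ and one of the facts, say $u'$, kills $\theta$. In that case $u$ does
not kill $\theta$, but kills a node $\alpha$ that $u'$ does not kill. If $\ag(u,u')$
were $F$-open, it would be effective, since one of the two facts is extra.
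By Lemma~\ref{l:basic}(b) it would pass $\ag(\alpha,\theta)$. But the intersection is
$\ag(u,\theta)\cap\ag(u',\alpha)$, which is $F$-closed. So the selection is consistent,
and it extends to a repair without matches.

The construction is local and can be carried out in logarithmic space. For $K_{m,h}$,
the common values are those of the centres of the stars.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:main}(2)]
Lemma~\ref{l:match} gives the reduction. Let $D$ and $D'$ be the databases of
$K_{m,m-1}$ and $K_{m,m}$. Then $D\in\CQA$ and $D'\notin\CQA$. For $m>k$, the second
player wins the $k$-pebble game on $D$ and $D'$ by maintaining a bijection between the
copies that hold pebbles. So they satisfy the same infinitary sentences with $k$
variables \cite{Li}, and $\CQA$ is not definable in $\Linf$.

For resolution, consider the clauses in variables $p_{ij}$ which say that each of $m$
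pigeons is in exactly one of $m-1$ holes, and that each hole holds exactly one pigeon.
Every resolution refutation of these clauses has size $\exp(\Omega(m/\log^2m))$
\cite{Ra}. We translate a refutation of $\Phi(D)$ into one of them.

For a bottleneck, substitute $p_{ij}$ for $t_{ij}$, {\em false} for $\theta_i(F)$, and
{\em true} for the other facts. Every clause becomes true or a weakening of a pigeonhole
clause.

For a network, substitute {\em true} for the facts without conflicts. Call the middle
third of the cable of an edge $ij$ its {\em zone}. The facts outside the zones fall into
one {\em area} for each pigeon and each hole. The {\em state} of a pigeon or hole is its
partner. The selection in the proof above is determined, on the cable of $ij$, by
$p_{ij}$, and in an area by its state. Extend the selection greedily in a fixed order,
first in the zones and then in the areas. Conflicts are local, so the outcome still
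depends only on $p_{ij}$ in a zone, and only on the state in an area.

Replace each literal of a zone by $p_{ij}$, $\neg p_{ij}$ or a constant, as appropriate.
Replace each literal of an area by the disjunction of the states that make it true.
Every clause of $\Phi(D)$ lies within one area and its adjoining zones, and holds in
every state of that area. So its image is a tautology or follows in $O(m^2)$ steps from
the clauses of that pigeon or hole. A resolution step on a fact of a zone becomes a
resolution or a weakening. A step on a fact of an area is simulated in $O(m^2)$ steps,
using the clauses that forbid two states at once. Weakenings can be removed without
increasing the size, and the lower bound follows.
\end{proof}

\end{document}
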